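# Approximate Minimax Defense of Bounded-Degree Power Grids with Polylogarithmic Extra Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the power grid game of Shakarian, Lei and Lindelauf, an attacker targets $k_a$ nodes while a defender hardens $k_d$. The payoff is the number of customers who lose power. Both players have exponentially many strategies and NP-hard best responses. We give a randomized polynomial-time algorithm that approximates the minimax defense for arbitrary budgets on any grid of bounded degree, using extra resources. For fixed $\varepsilon>0$ and some $\beta=\mathrm{polylog}\,n$, its mixed defense hardens $\beta k_d$ nodes. It holds every attack on $(1-\varepsilon)k_a$ nodes to an expected payoff of $\beta\max(1,v)$, where $v$ is the value of the game. The algorithm also certifies this bound with a mixed attack.

The guarantee holds in the original game when the capacity margin is so large that no initially loaded line can trip. For lines with a common finite rating, it holds if the rating is raised by a polylogarithmic factor and the operator may open lines and shed load after the attack. It does not cover uncontrolled cascades at small margins. Randomization is essential: deterministic defenses, including load-based ones, can require $\beta=\Omega(n^{1/5})$.

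**Keywords:** power grid defense, security games, approximation algorithms

## 1 Introduction

The loss of a few substations can cut off a large part of a power grid, directly or through a cascade of overloads [2, 3]. An operator can harden only some substations, and an attacker who knows which ones will strike elsewhere. Shakarian, Lei and Lindelauf [1] therefore asked for the minimax mixed defense. They proved both best-response problems NP-hard, using margins large enough to rule out cascades. They computed mixed strategies with a double-oracle heuristic, which ran for up to twelve days on 310 nodes, and they left scalability open.

In this paper we give what is, to our knowledge, the first polynomial-time algorithm with polylogarithmic guarantees for this problem at arbitrary budgets. The guarantees need bounded degree, extra hardened nodes and a slightly weaker attacker. They also need either a very large margin, or uniform ratings with a polylogarithmic margin and an operator who reacts to the attack.

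In Section 2 we define a load-shedding payoff and relate it to the cascade payoff of [1]. In Section 3 we show that extra hardened nodes are unavoidable unless P = NP, and that deterministic defenses lose a polynomial factor. In Section 4 we state the main theorem and present the algorithm. It computes no best responses. Instead, it rounds a linear program with one variable per node into a correlated random defense. In Section 5 we prove the guarantee and apply it to the cascade game. Related work is discussed in Section 6.

## 2 Technical Preliminaries

A grid is an undirected graph $G=(V,E)$ with disjoint sets $V_{src}$ of sources and $V_{ld}$ of loads. There are $W$ customers, each located at a load node; in [1] each load node has one. Let $n=|V|+W$. The budgets satisfy $1\le k_a\le n$ and $0\le k_d\le n$. If the attacker picks $A\subseteq V$ and the defender picks $D\subseteq V$, the nodes of $A\setminus D$ are destroyed.

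Let $G^r$ be $G$ with an indestructible root $r$ joined to every source. Let $\Delta$ be the largest degree in $G^r$ of a node of $V$. For $Z\subseteq V$, let $\mathrm{cut}(Z)$ be the set of customers with no path to $r$ in $G^r-Z$. It includes the customers located in $Z$.

**Definition 2.1 (Cascade Payoff [1]).** Each customer splits one unit of demand equally among its nearest sources, and then equally among the shortest paths to each. The failure operator $\mathbf F$ deletes every line whose resulting load exceeds its capacity. Apply $\mathbf F$ to $G-(A\setminus D)$ until nothing changes. The payoff $p_G(A,D)$ is the number of customers left without a path to a source.

As a proxy for real ratings, [1] sets each capacity to $1+\alpha$ times the line's initial load, where $\alpha$ is the capacity margin. We shall also use the payoff that results when an operator controls the flow.

**Definition 2.2 (Shed Load).** Let $u$ be a positive integer, the *rating*. Then $\mathrm{shed}_u(Z)$ is the least number of customers that must be dropped so that each of the others can be given a path to a source in $G-Z$, with at most $u$ paths on any line. Let $\mathrm{val}_u$ be the value, in mixed strategies, of the game with payoff $\mathrm{shed}_u(A\setminus D)$, where $|A|\le k_a$ and $|D|\le k_d$.

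We assume that the given rating satisfies $u\le W$ and that the intact grid is adequate, meaning $\mathrm{shed}_u(\emptyset)=0$. Components without a source then have no customers, and we discard them. Let $\bar u$ be the power of two with $\Delta u\le\bar u<2\Delta u$.

**Fact 2.1.**

(a) At rating $u$, at most $\bar u$ customer paths meet any node. Hence $|\mathrm{cut}(Z)|\le\mathrm{shed}_u(Z)\le\bar u|Z|$.

(b) For every rating $u'$, we have $\mathrm{shed}_{u'}(Z)\le\max_{B\subseteq V}\big(|\mathrm{cut}(Z\cup B)|-u'|B|\big)$.

*Proof.* (a) A path that meets a node uses one of its lines. For the upper bound on the shed load, drop the customers whose paths in the intact grid meet $Z$.

(b) By the max-flow min-cut theorem, there is a set $F$ of lines whose removal from $G-Z$ leaves at least $\mathrm{shed}_{u'}(Z)+u'|F|$ customers without a source. Form $B$ by taking one endpoint of each line of $F$. ∎

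The two payoffs are related as follows.

**Proposition 2.1.**

(a) If every line has capacity at most $u$, then $p_G(A,D)\ge\mathrm{shed}_u(A\setminus D)$.

(b) Use the capacities of [1]. Let $G_+$ be the subgraph of lines with positive initial load, and let $\lambda$ be the least such load. If $\alpha\ge W/\lambda$, then $p_G(A,D)$ equals $\mathrm{shed}_W(A\setminus D)$ computed in $G_+$.

*Proof.* (a) At the fixed point of $\mathbf F$, the connected customers are served by a fractional flow within the capacities. An integral flow serves as many.

(b) No load exceeds $W$, so no line of $G_+$ fails. The other lines have capacity zero, so they carry no load at the fixed point. A customer therefore stays connected exactly when it can reach a source in $G_+-(A\setminus D)$. ∎

## 3 Computational Complexity

In this section we frame the approximation problem and examine two restricted ways of solving it. Table 1 summarizes the results.

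**Grid-Defend Approximate Minimax (GD-AM)**

INPUT: A grid, a rating $u$, budgets $k_a,k_d$, a number $\varepsilon\in(0,1)$ and a positive integer $\beta$.

OUTPUT: A mixed defense $\mathbf{Pr}_d$ on sets of at most $\beta k_d$ nodes such that, for every $A$ with $|A|\le(1-\varepsilon)(k_a+1)$,
$$\mathbb E_{D\sim\mathbf{Pr}_d}\,\mathrm{shed}_{\beta u}(A\setminus D)\le\beta\max(1,\mathrm{val}_u).$$

| Defense | Result | Reference |
|---|---|---|
| Mixed, no extra nodes | Loss factor $n^{1-\delta}$ is NP-hard | Prop. 3.1 |
| Deterministic, given an exact attacker oracle | $2k_ak_d$ nodes give loss factor 2 | Prop. 3.2 |
| Deterministic | Can require $\beta=\Omega(n^{1/5})$ | Prop. 3.3 |
| Mixed, polynomial time | $\beta=\Delta^2\varepsilon^{-2}\log^{O(1)}n$ | Thm. 1 |

*Table 1: Approximating the minimax defense.*

First, a defender with no extra nodes can guarantee very little in polynomial time.

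**Proposition 3.1.** Fix $\delta>0$. It is NP-hard to find a mixed defense on sets of at most $k_d$ nodes whose expected shed load against every attack on $k_a/2$ nodes is at most $n^{1-\delta}\max(1,\mathrm{val}_u)$. This holds even for $u=W$ and $\Delta\le5$.

*Proof.* Given terminals in a connected graph of maximum degree four, it is NP-hard to decide whether some connected set of at most $k_d$ nodes contains them all [4]. Make one terminal the source and put $N$ customers at each of the others. Choose $N$ polynomial in $|V|$ with $N\ge|V|$ and $N>n^{1-\delta}$, and let $k_a=n$.

If the connected set exists, then $\mathrm{val}_u=0$. The output then loses fewer than $N$ customers in expectation against the attack $V$. So some set in its support connects all the terminals. ∎

Next we consider deterministic defenses. The following simple observation applies to any nonnegative payoff $\phi(A\setminus D)$, including the cascade payoff.

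**Proposition 3.2.** Let $k_d\ge1$. With $2k_d$ exact attacker best responses, one can find a set of at most $2k_ak_d$ nodes that holds every attack on $k_a$ nodes to twice the value of the game.

*Proof.* Start with $D_0=\emptyset$. Let $A_i$ be a best response to $D_{i-1}$, taken disjoint from $D_{i-1}$, and put $D_i=D_{i-1}\cup A_i$. Any $k_d$ nodes miss at least half of the disjoint sets $A_1,\dots,A_{2k_d}$. Hence the value is at least $\frac12\min_i\phi(A_i)$. Return $D_{i-1}$ for the minimizing $i$. ∎

A polynomial loss cannot be avoided deterministically. This applies in particular to the load-based defense of [1].

**Proposition 3.3.** There are grids with $\Delta=3$ and $u=W$ on which, for $\varepsilon=1/2$, every deterministic solution of GD-AM needs $\beta=\Omega(n^{1/5})$.

*Proof.* Let $s\ge2$ be a power of two. Attach a path of $s$ unit loads to the top of a complete binary tree with $s^3$ leaves. Join each leaf to its own source by a private path with $s^2$ interior nodes. Thus $n=\Theta(s^5)$. Let $k_a=s^2$ and $k_d=s+3\log_2s+1$.

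Harden the loads and the tree path to a uniformly random leaf. An attack meets that leaf's private path or source with probability at most $1/s$, so $\mathrm{val}_u\le1$.

Now let $|D|<s^2/2$. Regard the private paths as part of the tree, and take the largest hardened subtree that contains the top node. It contains no source. It has at most $|D|+1\le s^2/2$ children outside it, all unhardened. Destroying them, or the top node if that is unhardened, cuts off all $s$ loads. So a deterministic defense either uses $\Omega(s)k_d$ nodes or loses $s$ customers. ∎

## 4 Algorithms

In this section we present the algorithm behind our main result.

**Theorem 1.** There is a randomized polynomial-time algorithm that, on every adequate grid with a uniform rating $u$, solves GD-AM with high probability for some $\beta=\Delta^2\varepsilon^{-2}\log^{O(1)}n$. More precisely, it returns an integer $U\ge1$ and an explicitly listed mixed defense $\mathbf{Pr}_d$ on sets of at most $\beta k_d$ nodes, with the following properties.

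1. Every $A$ with $|A|\le(1-\varepsilon)(k_a+1)$ satisfies $\mathbb E_{D\sim\mathbf{Pr}_d}\,\mathrm{shed}_{\beta u}(A\setminus D)\le\beta U/2$.
2. If $U>1$, it also returns a mixed attack $\mathbf{Pr}_a$ on sets of at most $k_a$ nodes, such that every $D$ with $|D|\le k_d$ satisfies $\mathbb E_{A\sim\mathbf{Pr}_a}\,\mathrm{shed}_u(A\setminus D)>U/2$.

Write $K=k_a+1$. The choice $\varepsilon=1/K$ leaves the attacker his full budget, at the cost of a factor $K^2$ in $\beta$. Smaller values admit no further attacks, so we assume $\varepsilon\ge1/K$. Let $\ell=\lceil\log_2(16\bar uKn)\rceil=O(\log n)$, and let $C$ be a sufficiently large constant. For $S\subseteq V$, let $\delta(S)$ be the set of edges of $G^r$ leaving $S$. A function applied to a set denotes its sum over that set.

**Two Known Tools.** The first tool reduces routing to checking the intervals of one ordering.

**Lemma 4.1 ([5, 6]).** There is $\rho=\log^{O(1)}n$, with $\rho\ge1$, for which the following holds. Given positive capacities $c$ on $G^r$ with polynomially bounded ratios, one can compute in polynomial time an ordering of $V$ and, for each pair of nodes, a distribution on paths between them. Suppose a system of pairwise demands sends at most $c(\delta(S))$ out of every interval $S$ of the ordering. Then routing each demand by its distribution puts expected flow at most $\rho\,c(e)$ on every edge $e$.

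Indeed, [5] constructs a tree whose leaves are the nodes, such that any demands respecting the cuts defined by the tree's edges are routable with polylogarithmic congestion. Root this tree at the leaf $r$ and list the other leaves depth first. Each of those cuts is then an interval. The oblivious routing of [6] supplies the distributions, at a further factor $O(\log n)$.

The second tool loses no capacity at all.

**Lemma 4.2 ([7, 8]).** Let a graph have an independent set $T$ of terminals, with $r\in T$. Suppose every other terminal has $\kappa$ internally disjoint paths to $r$. Then one can find in polynomial time disjoint connected sets of non-terminals, called *pieces*, with the following property. For every split of $T$ into two nonempty parts, at least $\kappa$ pieces have neighbors in both parts.

The reduction lemma of [8] says that any edge between non-terminals can be either deleted or contracted while preserving, for every pair of terminals, the maximum number of paths that share no non-terminal. Repeat this until no such edge remains. The contracted sets are the pieces, and each of $\kappa$ paths crosses a given split through a different piece.

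**A Linear Program on Marginals.** Let $x_v\in[0,1]$ stand for the probability that $v$ is hardened, and put $x_r=0$. Let $U$, our guess for the value, be a power of two with $1\le U\le2\bar uk_a$.

**Definition 4.1 (Threat).** A *threat* is a pair $(Z,Q)$ with $Z\subseteq V$, $|Z|\le k_a$ and $Q\subseteq\mathrm{cut}(Z)$. Its value at $x$ is
$$|Q|-\min(|Q|,\bar u)\,x(Z).$$
It is *open* if $Q\ne\emptyset$, $|Q|\ge4U|Z|/k_a$, and its value is at least $|Q|/2$.

A *plan* is a list of threats $(Z_i,Q_i)$ with disjoint sets $Q_i$ and $\sum_i|Z_i|\le k_a$. Its value is the sum of their values, and its attack is $\bigcup_iZ_i$.

**Definition 4.2 (MARGINAL_LP).** $P(U)$ is the set of $x\in[0,1]^V$ with $x(V)\le k_d$ at which every plan has value at most $U$.

**Lemma 4.3.** Let $A$ be the attack of a plan and let $D\subseteq V$. Then $\mathrm{shed}_u(A\setminus D)$ is at least the plan's value at the indicator vector of $D$. Consequently $P(U)\ne\emptyset$ whenever $U\ge\mathrm{val}_u$.

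*Proof.* The path of every served customer of $Q_i$ meets $Z_i\cap D$. By Fact 2.1(a), at most $\min(|Q_i|,\bar u)\,|Z_i\cap D|$ of these customers are served. Summing over $i$ gives the first claim. Plan values are affine in $x$, so the marginals of a minimax defense lie in $P(U)$. ∎

We do not solve this program outright. We try to round a candidate $x$, and each failure exposes an open threat.

**Lemma 4.4.**

(a) Given open threats whose sets $Q_i$ are disjoint and have total size above $4U$, one can find a plan of value above $U$.

(b) Let $m\ge8U$, $Q\subseteq\mathrm{cut}(Z)$ and $|Q|\le g\le m$. Then $(Z,Q)$ is an open threat if
$$\max\big\{m|Z|/K,\ 2\min(g,\bar u)\,x(Z)\big\}<|Q|.$$

*Proof.* (a) Take the shortest prefix with more than $4U$ customers. Its last threat is a plan by itself. The earlier threats have at most $4U$ customers, so openness gives $\sum|Z_i|\le k_a$ and they too form a plan. One of these two plans has more than $2U$ customers, and hence value above $U$.

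(b) The first term gives $|Z|<K$. Since $K\le2k_a$, it also gives $|Q|>4U|Z|/k_a$. The second term gives $\min(|Q|,\bar u)\,x(Z)<|Q|/2$. ∎

**Rounding.** A *scale* is a power of two $m$ with $8U\le m\le16\bar uK$. There are at most $\ell$ scales. A trial at scale $m$ collects customers into groups of size $m$ and connects the groups to $r$.

Lemma 4.1 loses a polylogarithmic factor, so we use it only inside groups, where a broken path costs few customers. Between groups we use Lemma 4.2. This is why the attacker gives up only an $\varepsilon$ fraction of his budget.

A trial works with a set of *active* customers. Let $w(S)$ be the number of them located in $S$. Define
$$b=\min(m,\bar u),\qquad t=m/b\le16K,\qquad\Lambda=1000\Delta\rho^2\ell^2.$$
For each power of two $g\le m$, give the edge $yz$ of $G^r$ the capacity
$$c_g(yz)=2\min(g,\bar u)(x_y+x_z)+m/K.$$
Call the edge *$g$-heavy* if the first term is at least the second. To harden an edge means to harden its endpoints in $V$.

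To *check an ordering at size $g$* means to verify, for every interval $S$, that
$$c_g(\delta(S))\ge\min(w(S),g).\tag{1}$$

**Algorithm 1: TRIAL$(x,m)$.** If any check fails, abort and harden nothing.

1. *Clusters.* Initially each active customer is a cluster and is its leader. For each power of two $g<b$, in increasing order:
   - Apply Lemma 4.1 to $c_g$ and check the ordering at size $g$.
   - List the leaders in the order of their nodes. If their number is odd, discard the last cluster.
   - Sample a path between the first and second leaders, between the third and fourth, and so on.
   - Let $E_g$ be the set of edges used an odd number of times. Harden its $g$-heavy edges.
   - Pair off the leaders anew by edge-disjoint paths in $E_g$, and give these paths *weight* $g$.
   - Merge the two clusters of each pair. Choose one of the two leaders by a fair coin.
2. *Groups.* If $t=1$, each cluster is a group. Otherwise:
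   - Let $f(e)$ be the sum of all $g$ with $e\in E_g$. Apply Lemma 4.1 to $c'=c_m+f$ and check the ordering at size $m$.
   - Cut the ordered list of leaders into blocks of $t$, and discard any incomplete block. The clusters of a block form a group.
   - Identify each group's leaders with the vertices of a hypercube. For each hypercube edge, independently sample a path between its two leaders, and give it weight $b$.
   - Harden the $m$-heavy edges on these paths.
3. *Backbones.* Build the graph $H$ described below. For each group, check that its hub has $Km$ internally disjoint paths to $r$ when the other groups are deleted from $H$. Then repeat the following $Ct\ell$ times:
   - Put each group independently into one of $J=\lceil8\Lambda/\varepsilon\rceil$ classes, uniformly at random.
   - For each class, delete the other groups from $H$ and apply Lemma 4.2 with $\kappa=Km$. The terminals are $r$ and the hubs of the class.
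   - Select each piece independently with probability $q=\min\{1,C\ell/(\varepsilon Km)\}$.
   - Harden every node that has a paid copy in a selected piece.

The new pairing in Step 1 exists because the odd-degree nodes of $E_g$ are exactly the nodes that hold an odd number of leaders. Two leaders at the same node may be paired by a path with no edges.

The graph $H$ has the following vertices:

- the root $r$;
- for each $v\in V$, $m$ *free* copies and $\lfloor2Kbx_v\rfloor$ *paid* copies;
- for each group, a *hub* and $K$ copies of each member.

Copies of adjacent nodes are adjacent, and copies of sources are adjacent to $r$. A copy of a customer is adjacent to its hub and to all copies of its node.

**Lemma 4.5.** An aborted trial yields an open threat whose customers are active.

*Proof.* Suppose (1) fails. Let $Z$ be the set of endpoints in $S$ of the edges of $\delta(S)$. Let $Q$ consist of $\min(w(S),g)$ active customers in $S$. Then $Q\subseteq\mathrm{cut}(Z)$ and
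$$2\min(g,\bar u)\,x(Z)+m|Z|/K\le c_g(\delta(S))<|Q|,$$
so Lemma 4.4(b) applies.

Suppose instead that the check in Step 3 fails. By Menger's theorem, fewer than $Km$ copies separate some hub from $r$. Let $Z$ be the set of nodes with all their copies in this separator. Let $Q$ be the set of members of the group with some copy outside it. Then $Q\subseteq\mathrm{cut}(Z)$ and
$$K(m-|Q|)+\sum_{v\in Z}\big(m+\lfloor2Kbx_v\rfloor\big)<Km.$$
Each summand is at least $\max(m,2Kbx_v)$. So Lemma 4.4(b) applies with $g=m$. ∎

**Finding the Mixed Strategy.** The outer loop combines trials with the ellipsoid method.

**Algorithm 2: ROUND_OR_CUT.** For $U=1,2,4,\dots$, run the ellipsoid method on $P(U)$. Answer each query $x$ as follows.

1. If $x\notin[0,1]^V$ or $x(V)>k_d$, return the violated inequality. Otherwise make all customers active.
2. Run $C\ell$ trials at every scale. If none aborts, *accept* $U$, $x$ and the active set, and stop.
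3. Otherwise take an open threat $(Z,Q)$ from Lemma 4.5 and make $Q$ inactive. If at most $4U$ customers are inactive, go back to line 2. If more are, return the violated plan from Lemma 4.4(a).

After acceptance, a *draw* is the union of the hardened sets of $C\ell$ fresh trials at every scale. The defense $\mathbf{Pr}_d$ will be uniform on a list of draws.

## 5 Analysis

We first bound how often a trial uses each edge. This gives both its cost and its resistance to attack.

**Lemma 5.1.** For every edge $e$ of $G^r$:

(a) $g\Pr[e\in E_g]\le2\rho\,c_g(e)$.

(b) The Step 2 paths through $e$ have expected total weight at most $6\rho^2\ell^2c_m(e)$.

Moreover, with probability at least $0.9$, no edge lies on more than $252\rho\ell$ Step 2 paths.

*Proof.* No path is sampled after a failed check, so we may use (1).

(a) Put demand $g$ between each pair of leaders for which a path is sampled. A customer is still a leader in round $g$ with probability at most $1/g$. An interval $S$ separates at most two of the pairs, and no more pairs than it has leaders. So the expected demand leaving $S$ is at most
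$$\min(2g,w(S))\le2c_g(\delta(S)).$$
The ordering and the path distributions depend only on $c_g$. We may therefore apply Lemma 4.1 to half the expected demand, which proves (a).

(b) Assume $t>1$ and condition on Step 1. Each member of a cluster is joined to its leader by a walk made of Step 1 paths. A path of weight $g$ lies on at most $g$ of these walks. If an interval $S$ contains $L$ leaders, it follows that $bL\le w(S)+f(\delta(S))$. With (1), this gives
$$\min(bL,m)\le c'(\delta(S)).$$

Put demand $b$ on each hypercube edge. The interval splits at most two blocks, and each leader has at most $\ell$ hypercube neighbors. So the demand leaving $S$ is at most $b\ell\min(L,2t)\le2\ell\,c'(\delta(S))$. By Lemma 4.1, the conditional expected weight through $e$ is at most $2\rho\ell\,c'(e)$. Part (a) gives $\mathbb E f(e)\le2\rho\ell\,c_m(e)$, and (b) follows.

Finally, $t>1$ implies $b=\bar u$, so $c'(e)\le4b+16b+b=21b$. Given Step 1, the number of Step 2 paths through $e$ is thus a sum of independent indicators with mean at most $42\rho\ell$. A Chernoff bound and a union bound over the edges give the last claim. ∎

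**Lemma 5.2.** If $x(V)\le k_d$, a trial hardens $O(\Lambda\ell^2/\varepsilon^2)\,k_d$ nodes in expectation.

*Proof.* A $g$-heavy edge has $c_g(yz)\le4\min(g,\bar u)(x_y+x_z)$. By Lemma 5.1, Steps 1 and 2 harden the edge $yz$ with probability $O(\rho^2\ell^2)(x_y+x_z)$. The sum of $x_y+x_z$ over all edges is at most $\Delta k_d$, so these steps cost $O(\Lambda)k_d$.

In Step 3, one class hardens $v$ with probability at most $2Kbx_vq\le2C\ell x_v/(\varepsilon t)$. There are $Ct\ell J$ classes in all. ∎

The next lemma is a standard sampling argument; compare [9].

**Lemma 5.3.** Suppose every split of at most $n+1$ terminals is crossed by at least $\kappa\ge1$ pieces of a given family. Select each piece independently with probability $\min\{1,C\ell/(4\kappa)\}$. Then the selected pieces connect all the terminals with probability at least $1/2$.

*Proof.* The selection stochastically contains the union of $\lfloor C\ell/4\rfloor$ rounds, each of which takes every piece with probability $1/\kappa$. While there are several components, each is merged with another in a given round with probability at least $1-1/e$. If $h$ components take part in merges, the number of components falls by at least $h/2$. So the expected number of components minus one is multiplied by at most $0.7$ per round. Markov's inequality completes the proof. ∎

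We now come to the main lemma. In it, the attacker may also remove a set $B$ of nodes, hardened or not, after seeing the defense. By Fact 2.1(b), this will account for line ratings.

**Lemma 5.4.** Suppose a trial at scale $m$ aborts with probability at most $0.1$. Fix $A$ with $|A|\le(1-\varepsilon)K$. With probability at least $1/2$, the trial's hardened set $D$ has the following property. For every $B\subseteq V$ with $|B|\le\varepsilon t/72$, the set $\mathrm{cut}((A\setminus D)\cup B)$ contains at most $7\Lambda m/\varepsilon$ active customers.

*Proof.* **Few paths break.** Call a weighted path *broken* if it has at least one edge and contains either a node of $B$ or a node of $A$ that Steps 1 and 2 did not harden.

A path through an unhardened node uses an edge at that node which was not heavy in its step. Such an edge has capacity at most $2m/K$. By Lemma 5.1, the expected weight broken by $A$ is at most
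$$K\Delta\,(2\rho\ell+6\rho^2\ell^2)\,\frac{2m}{K}\le16\Delta\rho^2\ell^2m.$$
With probability at least $0.9$, the actual weight is at most ten times this bound.

Under the last claim of Lemma 5.1, the paths through any one node weigh at most $253\Delta\rho\ell\,b$. Since $|B|\le t$, the set $B$ breaks weight at most $253\Delta\rho\ell\,m$.

So with probability at least $0.7$, no check fails and the broken weight is at most $\Lambda m/2$ for every admissible $B$. This event is determined by Steps 1 and 2. Condition on an outcome of those steps in which it holds, and fix $B$.

**Few customers leave their groups.** In each group, delete the hypercube edges whose paths are broken, and call a largest remaining component the *core*. Every other component has at most $t/2$ vertices. In a hypercube, such a set has at least as many outgoing edges as vertices. So the number of leaders outside the core is at most twice the number of deleted edges.

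Call a group member *detached* if its walk to its leader contains a broken path, or if its leader is outside the core. The number of detached customers is at most twice the broken weight, and hence at most $\Lambda m$.

Call two nodes *linked* if they are equal or are connected in $G^r-((A\setminus D)\cup B)$. This is an equivalence relation. The nodes of the undetached members of any one group are linked.

**Most groups reach the root.** Call a group *sound* if at most $\varepsilon m/4$ of its members are detached. Fix a sound group and one repetition of Step 3. The other groups in its class contain at most $\Lambda m/J\le\varepsilon m/8$ detached customers in expectation. So with probability at least $1/2$, the whole class contains at most $\varepsilon m/2$. Suppose it does.

Call a piece *spoiled* if it contains a free copy of a node of $A$, any copy of a node of $B$, or a copy of a detached customer. Since $t\le16K$, a node has at most $m+2Kb\le18Km/t$ copies. The pieces are disjoint, so the number of spoiled pieces is at most
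$$(1-\varepsilon)Km+\frac{\varepsilon Km}{4}+\frac{\varepsilon Km}{2}=\Big(1-\frac{\varepsilon}{4}\Big)Km.$$
Every split of the terminals is therefore crossed by at least $\varepsilon Km/4\ge1$ unspoiled pieces. By Lemma 5.3, the selected unspoiled pieces connect all the terminals with probability at least $1/2$.

Every node with a copy in a selected unspoiled piece survives. It is not in $B$, and if it is in $A$, then the copy is paid and the node is hardened. Hence all the nodes represented in such a piece are linked. The piece touches a hub only through an undetached member, and it touches $r$ only through a surviving source. By transitivity, the undetached members of our group are connected to $r$.

**Counting the loss.** Each repetition thus succeeds for the fixed group and the fixed $B$ with probability at least $1/4$, independently of the others. There are at most $n(n+1)^t$ choices of a group and a set $B$, and there are $Ct\ell$ repetitions. So with conditional probability at least $0.9$, every sound group succeeds for every $B$. The overall probability is at least $0.7\cdot0.9>1/2$.

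In this event, an active customer who is cut off belongs to one of three sets:

- the discarded customers, fewer than $b+m\le2m$;
- the detached customers, at most $\Lambda m$;
- the members of unsound groups, at most $(4\Lambda/\varepsilon)m$.

Their total is at most $7\Lambda m/\varepsilon$. ∎

*Proof of Theorem 1.* **Termination and the attack.** A trial takes polynomial time. Each query runs line 2 at most $W+1$ times. A query that is not accepted is answered with a violated inequality of $P(U)$, whose coefficients are integers of polynomial size.

So after polynomially many queries, either some $x$ is accepted or the ellipsoid method has collected an infeasible system of these inequalities [10]. By Lemma 4.3, the second outcome requires $U<\mathrm{val}_u$. Acceptance therefore occurs with $U\le\max(1,2\,\mathrm{val}_u)$, which is at most $2\bar uk_a$ by Fact 2.1(a).

If $U>1$, consider the plans collected in the run for $U/2$. At every $x\in[0,1]^V$ with $x(V)\le k_d$, one of them has value above $U/2$. By linear programming duality, we can compute a distribution on these plans whose expected value exceeds $U/2$ at every such $x$. By Lemma 4.3, their attacks give property 2.

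Line 2 is run polynomially often in total. If some scale aborts with probability above $0.1$, line 2 accepts with probability at most $0.9^{C\ell}$. So with high probability, Lemma 5.4 applies at every scale to the accepted data. Assume this from now on.

**One draw.** Fix $A$ with $|A|\le(1-\varepsilon)K$, and let $D$ be a draw. With probability at least $1-1/(8n)$, every scale has a trial with the property in Lemma 5.4. Hardening further nodes only shrinks the cut-off set, so $D$ then has that property at every scale. We claim that, for every $B\subseteq V$,
$$|\mathrm{cut}((A\setminus D)\cup B)|\le\frac{60\Lambda}{\varepsilon}\,U+\frac{1008\Lambda}{\varepsilon^2}\,\bar u|B|.\tag{2}$$

Let $m$ be the least power of two that is at least $\max(8U,\,72\bar u|B|/\varepsilon)$. Then either $m=8U$ or $m<144\bar u|B|/\varepsilon$. There are two cases.

- If $m\le16\bar uK$, then $m$ is a scale and $t\ge m/\bar u\ge72|B|/\varepsilon$. At most $4U$ customers are inactive, so the left side of (2) is at most $4U+7\Lambda m/\varepsilon$.
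- If $m>16\bar uK$, then $m\ne8U$, so $|B|>\varepsilon K/9$. By Fact 2.1(a), the left side is at most $\bar u(K+|B|)\le10\bar u|B|/\varepsilon$.

Both cases give (2). If $\beta\ge2016\Delta\Lambda/\varepsilon^2$, then (2) and Fact 2.1(b) yield
$$\mathrm{shed}_{\beta u}(A\setminus D)\le60\Lambda U/\varepsilon.\tag{3}$$

**The mixed defense.** By Lemma 5.2, a draw has expected size $O(\Lambda\ell^4/\varepsilon^2)k_d$. Reject draws that exceed twice this bound. A draw is rejected with probability at most $1/2$, so a retained draw violates (3) with probability at most $1/(4n)$.

Let $\mathbf{Pr}_d$ be uniform on $n^2$ independent retained draws. By a Chernoff bound, the probability that more than $2n$ of them violate (3) for a fixed $A$ is at most $2^{-2n}$. There are at most $2^n$ attacks. So with high probability, every admissible attack has expected shed load at most $60\Lambda U/\varepsilon+2$.

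All the requirements are met by some $\beta=O(\Delta\Lambda\ell^4/\varepsilon^2)=\Delta^2\varepsilon^{-2}\log^{O(1)}n$. ∎

We now return to the cascade game. Let $v$ denote its value with budgets $k_a$ and $k_d$. The first corollary concerns the game of [1] with no change to its rules.

**Corollary 5.1.** Suppose every load is initially supplied and $\alpha\ge W/\lambda$, with $\lambda$ as in Proposition 2.1. Then in randomized polynomial time one can find a mixed defense on sets of at most $\beta k_d$ nodes such that $\mathbb E\,p_G(A,D)\le\beta\max(1,v)$ whenever $|A|\le(1-\varepsilon)(k_a+1)$.

*Proof.* Apply Theorem 1 to $G_+$ with $u=W$, and use Proposition 2.1(b). ∎

The second needs only a polylogarithmic margin, but it lets the operator open breakers.

**Corollary 5.2.** Suppose every line has capacity $u$ and no line of the intact grid is overloaded. Let $v$ be the value of the cascade game at these capacities. Now raise the capacities to $(1+\ln n)\Delta\beta u$, and let the operator open lines and drop customers immediately after the attack.

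Use the defense of Theorem 1. Against any attack on at most $(1-\varepsilon)(k_a+1)$ nodes, the operator can ensure in polynomial time that no line is overloaded. The expected number of customers lost is at most $\beta\max(1,v)$.

*Proof.* By Proposition 2.1(a), the grid is adequate and $\mathrm{val}_u\le v$. After the attack, compute a maximum flow at rating $\beta u$ in which every path ends at the first source it meets. Drop the unserved customers. At most $\Delta\beta u$ units pass through any node.

The theorem of [11] converts a flow into $k$ sinks, in polynomial time, to a flow that serves the same demands and leaves each node along a single edge. The maximum flow through a node grows by a factor of at most $1+\ln k$. Apply it with the sources as sinks, and open every unused line.

Every served customer now lies in a tree with exactly one source. The loads of Definition 2.1 therefore equal the new flows. These are within the raised capacities, so the network is a fixed point of $\mathbf F$. ∎

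## 6 Related Work

The game is from [1], and its overload rule descends from [2, 3]. The double-oracle method used there is due to McMahan, Gordon and Blum [12], and it can need exponentially many iterations in other games [13]. Xu [14] and Wang, Liu and Shroff [15] relate minimax computation in security games to combinatorial optimization oracles. Li, Tran-Thanh and Wu [16] use resource augmentation in a network defense model where an attack affects a node and its neighbors. Brown et al. [17] study hardening with an operator who redispatches power. Their attacker sees the defense, so the defense is deterministic.

The closest guarantees that we know of come from fault-tolerant network design. Hommelsheim et al. [18] give a $q$-approximation for protecting edges so that terminals stay connected after $q$ failures. Chekuri and Jain [19] obtain a factor polynomial in $q$ and $\log n$ for flexible connectivity, in time $n^{O(q)}$. Both produce deterministic solutions that keep every terminal connected, and neither weakens the adversary. For fixed $\varepsilon$, our factors do not grow with the attacker's budget, and we compete with mixed defenses that may give up customers.

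When every node is attacked, our problem becomes a form of single-sink capacitated network design. For that problem, Krishnaswamy et al. [20] give polylogarithmic bounds that allow arbitrary degrees and costs.

Several of our ingredients are borrowed:

- Pairing clusters and keeping a random leader comes from Meyerson, Munagala and Plotkin [21].
- Applying Räcke's decompositions to capacities that combine LP values with a uniform term comes from [19, 22].
- Sampling pieces after the reduction of Hind and Oellermann [7] comes from Cheriyan and Salavatipour [9].
- Using random subsets of terminals to avoid failed ones comes from Chuzhoy and Khanna [23].
- Truncating capacities in cut inequalities, and rounding inside the ellipsoid method, come from Carr et al. [24].
- Sparsifying a mixed strategy by sampling appears in [25].

The new steps are the relaxation by plans and the proof that the groups can serve as terminals even when an attack breaks some of them.

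## 7 Conclusion

We showed that on grids of bounded degree, the minimax hardening strategy can be approximated in polynomial time for all budgets. The price is polylogarithmic factors in hardened nodes, line rating and loss, together with an $\varepsilon$ fraction of the attacker's budget. No deterministic defense has such a guarantee.

The result needs either a very large margin, or uniform ratings and an operator who reacts. Its flow model assumes unlimited sources and ignores Kirchhoff's voltage law. The logarithmic exponents are large, and we have run no experiments. Open questions include removing the factor $1-\varepsilon$ while keeping $\beta$ polylogarithmic, and allowing widely different line ratings.
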